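\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Zad}{Z_{\mathrm{ad}}}
\newcommand{\Zu}{Z(\rho,\omega,c)}
\newcommand{\ud}{u_{\mathrm{des}}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\cA}[1]{\textup{\textbf{A#1}}}
\newcommand{\cU}[1]{\textup{\textbf{U#1}}}
\newcommand{\cP}[1]{\textup{\textbf{P#1}}}
\newcommand{\cK}[1]{\textup{\textbf{K#1}}}

\begin{document}

\begin{center}
{\bf A SHORT EXISTENCE PROOF FOR FRACTIONAL OPTIMAL CONTROL\\
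OVER CLOSED SETS OF SUPERLINEAR-SUBCRITICAL CONTROLS}
\vskip 12pt
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 20pt
\centerline{\bf Abstract}
\noindent
This paper revisits an existence theorem of Siktar for a fractional optimal control problem whose control is the nonlinearity of the state equation. As stated, that theorem is false: there is no minimizer when the target is zero, the penalty weight is positive, and the profile in the penalty is unbounded. The cause is that the admissible set of controls is not closed. Under the original hypotheses, with a nonempty admissible set, we show by a short argument that the infimum is reached by a pair that solves the state equation and whose control lies in the closure of that set. The same argument gives a minimizer over every nonempty closed set of admissible controls. Such a set is obtained whenever the two superlinearity conditions are imposed uniformly in the control, and examples show that making only one of them uniform is not enough. The existence proof and the first counterexample also apply to the local problem.

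\section{Introduction}\label{sec:intro}

Our aim is to determine what is true in the main theorem of Siktar \cite[Theorem 4.1]{Siktar}, and to prove it as simply as we can. The theorem concerns the state equation
\begin{equation}\label{eq:state}
-\mathcal{L}_K u = g(x,u) \ \text{ in } \Om, \qquad u=0 \ \text{ in } \R^n\setminus\Om,
\end{equation}
where $\mathcal{L}_K$ is a nonlocal operator modeled on the fractional Laplacian. The control is the function $g$ itself, and one control may have several states. Given a set $Z$ of controls and a tracking cost $I$, one seeks
\begin{equation}\label{eq:control}
\min\{I(u,g) \ | \ g\in Z,\ u \text{ solves } \eqref{eq:state}\}.
\end{equation}
It is asserted in \cite{Siktar} that the minimum exists for a certain set $Z=\Zad$ of superlinear, subcritical nonlinearities.

\emph{That assertion is false, so we cannot prove it as printed.} The proof in \cite{Siktar} rests on a lemma stating that $\Zad$ is closed. However, if $g\in\Zad$, then $\epsilon g\in\Zad$ for $0<\epsilon\le1$, while $0\notin\Zad$. Proposition \ref{prop:counter} turns this into a counterexample to the theorem. What we prove instead is Theorem \ref{thm:main}, which allows all the kernels, exponents and costs of \cite{Siktar}. For nonempty $\Zad$, it gives the whole of the asserted conclusion except that the optimal control lies in the closure of $\Zad$. For nonempty closed $Z\subset\Zad$, it gives the asserted conclusion exactly.

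The proof has one main step. We write \eqref{eq:state} as $u=T\,g(\cdot,u)$, where $T$ is the solution operator of the linear problem. Along a subsequence of a minimizing sequence, the functions $g_j(\cdot,u_j)$ converge by dominated convergence. Applying $T$ shows at once that the states converge in norm and that their limit is a state. The cost then converges by continuity. This replaces the splitting, truncation, generalized dominated convergence and weak lower semicontinuity of the cost that are used in \cite{Siktar}.

Let us place this argument in the literature. Its ingredients are classical. Inverting the linear part to obtain norm convergence is the usual way to verify the Palais--Smale condition \cite[Appendix B]{Rabinowitz}, and dominated subsequences give the usual proof that superposition operators are continuous \cite[Appendix A]{Willem}. We only let the nonlinearity vary along the sequence. Minimization over state-control pairs, in the absence of a control-to-state map, goes back to Lions \cite{Lions}; see \cite[Theorem 3.2]{Vexler} for a recent instance. The functional setting for \eqref{eq:state} is due to Servadei and Valdinoci \cite{SV}.

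Apart from \cite{Siktar}, the closest work is that of Bors \cite{Bors}, who controls a superlinear fractional equation through a parameter in a fixed nonlinearity. She obtains norm compactness of mountain pass solutions from the Palais--Smale condition, and she imposes the Ambrosetti--Rabinowitz condition uniformly in the control, as we do in Assumption \ref{as:uniform}. Christof and Kowalczyk \cite{CK} optimize over the nonlinearity itself in a local, monotone equation. The use of Sobolev bounds to make the controls compact is taken from \cite{Siktar}. We know of no earlier correction or second proof of the theorem stated there.

The paper is arranged as follows. Section \ref{sec:prelim} sets up the problems and lists the standard facts we quote. Section \ref{sec:found} contains the counterexample, a construction of closed sets of controls, and the compactness lemma. Section \ref{sec:exist} proves existence, first for the nonlocal problem and then for the local one, and discusses the hypotheses. The existence proof itself consists of Section \ref{sec:limit} and the paragraph after Theorem \ref{thm:main}.

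\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

As in \cite{Siktar}, let $n>2$, let $\Om\subset\R^n$ be a bounded open set with Lipschitz boundary, and let $s\in(0,1)$.

\begin{assumption}[Kernel]\label{as:kernel}
The function $K:\R^n\setminus\{0\}\to[0,\infty)$ is such that
\begin{itemize}
\item[\cK1] $\min\{|x|^2,1\}\,K(x)$ is integrable on $\R^n$;
\item[\cK2] $K(x)\ge\theta|x|^{-n-2s}$ for some $\theta>0$ and all $x\neq0$;
\item[\cK3] $K(-x)=K(x)$ for all $x\ne0$.
\end{itemize}
\end{assumption}

With $Q:=(\Om\times\R^n)\cup(\R^n\times\Om)$, put
\[
\langle u,v\rangle:=\iint_Q K(x-y)(u(x)-u(y))(v(x)-v(y))\,dx\,dy,
\qquad [u]:=\langle u,u\rangle^{1/2}.
\]
The space $X$ consists of the measurable $u:\R^n\to\R$ with $u|_\Om\in L^2(\Om)$ and $[u]<\infty$. Its subspace $\Xt$ consists of those $u$ that vanish outside $\Om$.

The following conditions are those of \cite[Assumption 2.2]{Siktar}.

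\begin{assumption}[Admissible controls]\label{as:controls}
Fix $a_1,a_2>0$, $\mu>2$, $r\in(n+1,\infty)$, $q\in(2,\frac{2n}{n-2s})$ and $C:(0,\infty)\to(0,\infty)$. For $g:\Om\times\R\to\R$ write $G(x,t):=\int_0^t g(x,\tau)\,d\tau$. Then $g\in\Zad$ means that
\begin{itemize}
\item[\cA1] $\|g\|_{W^{1,r}(\Om\times(-M,M))}\le C(M)$ for every $M>0$;
\item[\cA2] $|g(x,t)|\le a_1+a_2|t|^{q-1}$ on $\Om\times\R$;
\item[\cA3] $g(x,t)/t\to0$ as $t\to0$, uniformly in $x\in\Om$;
\item[\cA4] for some $\omega>0$, we have $0<\mu G(x,t)\le t\,g(x,t)$ whenever $x\in\Om$ and $|t|\ge\omega$.
\end{itemize}
\end{assumption}

A function satisfying \cA1 is always taken to be its continuous representative, so \cA3 implies $g(\cdot,0)=0$. We write $g_j\to g$ for uniform convergence on $\Om\times(-M,M)$ for every $M>0$. Closed sets of controls, and closures $\overline Z$, refer to this convergence.

By a \emph{control set} we mean a nonempty set of functions satisfying \cA1, \cA2 and $g(\cdot,0)=0$. Every nonempty subset of $\Zad$ is a control set. Whether $\Zad$ is nonempty depends on the constants. It contains $|t|^{q-2}t$ if $\mu\le q$ and if $a_2$ and the function $C$ are large enough.

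Let $g$ be continuous and satisfy \cA2. We call $u\in\Xt$ a \emph{state of} $g$ if
\begin{equation}\label{eq:weak}
\langle u,v\rangle=\int_\Om g(x,u(x))\,v(x)\,dx\qquad\text{for all }v\in\Xt.
\end{equation}
Following \cite[(2.19)]{Siktar}, we take this as the meaning of \eqref{eq:state}. Finally, fix a target $\ud\in X$, a weight $\lambda\ge0$ and a profile $S\in L^{q-1}(\Om)$. The cost is
\begin{equation}\label{eq:cost}
I(u,g):=[u-\ud]^2+\lambda\int_\Om|g(x,S(x))|\,dx,
\end{equation}
and it is finite by \cA2.

\subsection{Problem Statements}

\begin{problem}[Nonlocal problem]\label{pr:nonlocal}
Given a control set $Z$, minimize $I$ over
\[
\Alg(Z):=\{(u,g)\in\Xt\times Z \ | \ u\text{ is a state of }g\}.
\]
\end{problem}

\begin{problem}[Local problem]\label{pr:local}
Do the same with $X:=H^1(\Om)$, $\Xt:=H^1_0(\Om)$ and $\langle u,v\rangle:=\int_\Om\nabla u\cdot\nabla v\,dx$, where now $q\in(2,\frac{2n}{n-2})$.
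\end{problem}

The problems of \cite{Siktar} are the case $Z=\Zad$. Note that $(0,g)\in\Alg(Z)$ for every $g\in Z$.

\subsection{Background Results}

We quote three standard facts. None of them involves the state equation.

\begin{lemma}\label{lem:standard}
In the setting of either problem, the following hold.
\begin{itemize}
\item[\cP1] $(\Xt,\langle\cdot,\cdot\rangle)$ is a Hilbert space, compactly embedded in $L^q(\Om)$.
\item[\cP2] Every bounded sequence in $W^{1,r}(\Om\times(-M,M))$ has a subsequence that converges uniformly to a continuous function.
\item[\cP3] If $u_j\to u$ in $L^q(\Om)$, then there is $h\in L^q(\Om)$ such that, along a subsequence, $u_j\to u$ and $|u_j|\le h$ almost everywhere.
\end{itemize}
\end{lemma}

For \cP1 in the nonlocal case see \cite[Lemmas 6--8]{SV}. In the local case it follows from the Poincar\'e inequality and the Rellich--Kondrachov theorem. The latter also gives \cP2, because $\Om\times(-M,M)$ is a bounded Lipschitz subset of $\R^{n+1}$ and $r>n+1$; see \cite[Theorem 6.3]{AF}. Statement \cP3 is \cite[Theorem 4.9]{Brezis}.

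\section{Foundations}\label{sec:found}

\subsection{Construction of Closed Sets of Controls}

We first show that \cite[Theorems 4.1 and 4.2]{Siktar} have to be amended.

\begin{proposition}[Nonexistence over $\Zad$]\label{prop:counter}
Suppose that $\Zad\neq\emptyset$, $\ud=0$, $\lambda>0$ and $S\in L^{q-1}(\Om)\setminus L^\infty(\Om)$; for example, $S(x)=\log|x-x_0|$ with $x_0\in\Om$. Then Problems \ref{pr:nonlocal} and \ref{pr:local} have no solution for $Z=\Zad$.
\end{proposition}

\begin{proof}
Take $g_0\in\Zad$. Conditions \cA1--\cA4 survive multiplication by $\epsilon\in(0,1]$, so $(0,\epsilon g_0)\in\Alg(\Zad)$. Since $I(0,\epsilon g_0)=\epsilon I(0,g_0)$, the infimum is $0$.

Now let $(u,g)\in\Alg(\Zad)$, and let $\omega$ be as in \cA4. Then $g(x,S(x))\ne0$ on the set $\{|S|\ge\omega\}$, which has positive measure. Hence $I(u,g)>0$.
\end{proof}

The proof works equally well if $\omega$ is required to be the same for all controls. To obtain a closed set, we fix in advance all the data implicit in \cA3 and \cA4, just as the data in \cA1 and \cA2 are fixed.

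\begin{assumption}[Uniformly admissible controls]\label{as:uniform}
Fix $\omega>0$, a function $c:\Om\to(0,\infty)$, and a function $\rho:\R\to[0,\infty)$ with $\rho(t)/t\to0$ as $t\to0$. Then $g\in\Zu$ means that $g$ satisfies \cA1, \cA2 and
\begin{itemize}
\item[\cU3] $|g(x,t)|\le\rho(t)$ on $\Om\times\R$;
\item[\cU4] $c(x)\le\mu G(x,t)\le t\,g(x,t)$ whenever $x\in\Om$ and $|t|\ge\omega$.
\end{itemize}
\end{assumption}

Clearly $\Zu\subset\Zad$. Conversely, every $g\in\Zad$ lies in one of these sets. Indeed, take $\omega$ from \cA4 and put
\[
\rho(t):=\sup_{x\in\Om}|g(x,t)|,\qquad c(x):=\mu\min\{G(x,\omega),G(x,-\omega)\}.
\]
Then \cU4 holds because $t\,\partial_tG(x,t)>0$ for $|t|\ge\omega$.

\begin{lemma}[Closed control sets]\label{lem:closed}
Each of $\Zu$ and $\overline{\Zad}$, if nonempty, is a closed control set.
\end{lemma}

\begin{proof}
If $g_j\to g$, then $g_j$ and $G_j$ converge pointwise. So \cA2, \cU3, \cU4 and the identity $g(\cdot,0)=0$ each pass to the limit. So does \cA1: closed balls of $W^{1,r}(\Om\times(-M,M))$ are weakly sequentially compact, and a weak limit must agree with the uniform limit.
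\end{proof}

\subsection{Passing to the Limit in the State Equation}\label{sec:limit}

Let $q':=q/(q-1)$. By \cP1, H\"older's inequality and the Riesz representation theorem, the identity $\langle Tf,v\rangle=\int_\Om fv\,dx$ for all $v\in\Xt$ defines a bounded linear operator $T:L^{q'}(\Om)\to\Xt$. Equation \eqref{eq:weak} says exactly that
\[
u=T\,g(\cdot,u).
\]

\begin{lemma}[Compactness]\label{lem:compact}
Let $g_j$ satisfy \cA1 and \cA2, let $u_j$ be a state of $g_j$, and suppose that $\sup_j[u_j]<\infty$. Then, along a subsequence, $g_j\to g$ and $[u_j-u]\to0$, where $g$ is continuous and satisfies \cA2, and $u$ is a state of $g$.
\end{lemma}

\begin{proof}
By \cA1, \cP2 and a diagonal choice over $M=1,2,\dots$, we may assume that $g_j\to g$. The limit is continuous and satisfies \cA2. By \cP1 and \cP3, we may also assume that $u_j\to u$ in $L^q(\Om)$ and almost everywhere, with $|u_j|\le h\in L^q(\Om)$.

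For almost every $x$, the convergent sequence $u_j(x)$ stays in a compact interval, on which $g_j(x,\cdot)$ converges uniformly to the continuous function $g(x,\cdot)$. Thus, almost everywhere,
\[
g_j(\cdot,u_j)\to g(\cdot,u)\qquad\text{and}\qquad |g_j(\cdot,u_j)|\le a_1+a_2h^{q-1}\in L^{q'}(\Om).
\]
By dominated convergence, $g_j(\cdot,u_j)\to g(\cdot,u)$ in $L^{q'}(\Om)$. Therefore
\[
u_j=T\,g_j(\cdot,u_j)\ \longrightarrow\ T\,g(\cdot,u)\qquad\text{in }\Xt.
\]
Since $u_j\to u$ in $L^q(\Om)$, this limit is $u$. Hence $[u_j-u]\to0$ and $u=T\,g(\cdot,u)$.
\end{proof}

\section{Existence of Optimal Pairs}\label{sec:exist}

\subsection{Main Results}

\begin{theorem}[Existence for the nonlocal problem]\label{thm:main}
Let $K$ satisfy Assumption \ref{as:kernel}, let $Z$ be a control set (for instance $\Zad$, if it is nonempty), and let $m:=\inf_{\Alg(Z)}I$. Then there are $\overline g\in\overline Z$ and a state $\overline u$ of $\overline g$ such that $I(\overline u,\overline g)=m$.

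In particular, Problem \ref{pr:nonlocal} has a solution whenever $Z$ is closed.
\end{theorem}

\begin{proof}
Since $(0,g)\in\Alg(Z)$ for $g\in Z$, we have $0\le m<\infty$. Choose $(u_j,g_j)\in\Alg(Z)$ with $I(u_j,g_j)\to m$. Then $[u_j]\le I(u_j,g_j)^{1/2}+[\ud]$ is bounded. By Lemma \ref{lem:compact} we may assume that $g_j\to\overline g\in\overline Z$ and $[u_j-\overline u]\to0$, where $\overline u$ is a state of $\overline g$. The first term of \eqref{eq:cost} passes to the limit by the triangle inequality for $[\cdot]$. The second does so by dominated convergence, with majorant $a_1+a_2|S|^{q-1}$. Hence $I(\overline u,\overline g)=m$.
\end{proof}

By Lemma \ref{lem:closed}, Problem \ref{pr:nonlocal} therefore has a solution for $Z=\Zu$ and for $Z=\overline{\Zad}$, provided the set in question is nonempty. The kernel entered the argument only through \cP1, so we have also proved the local statement.

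\begin{theorem}[Existence for the local problem]\label{thm:local}
Theorem \ref{thm:main} holds in the setting of Problem \ref{pr:local}. In particular, that problem has a solution for every closed control set $Z$.
\end{theorem}

\subsection{Discussion}

We close by comparing the two proofs and examining the need for Assumption \ref{as:uniform}.

\begin{remark}[Comparison with the original argument]
In \cite[Lemma 3.3]{Siktar}, the difference $g_j(\cdot,u_j)-g(\cdot,u)$ is split into two parts. One is estimated by truncation, and the other by the generalized dominated convergence theorem. The truncation is then repeated for the penalty, and the tracking term is handled by weak lower semicontinuity. Here the fixed majorant $h$ makes the splitting unnecessary. It also gives convergence in $L^{q'}(\Om)$ rather than $L^1(\Om)$, which treats all test functions at once. The conclusion is stronger too, since the minimizing states converge in norm along a subsequence.
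\end{remark}

Condition \cU3 survives multiplication by $\epsilon\in(0,1]$. The proof of Proposition \ref{prop:counter} thus shows that adding \cU3 alone to Assumption \ref{as:controls} does not restore existence. Our last result, which is not needed for Theorem \ref{thm:main}, shows that adding \cU4 alone does not do so either. It also shows that \cite[Theorem 4.1]{Siktar} cannot be saved by assuming that $S$ is bounded or by dropping the penalty.

\begin{proposition}[Nonexistence without a penalty]\label{prop:counter2}
Let $K$ satisfy Assumption \ref{as:kernel} with $s\in[\frac12,1)$, let $2<\mu<q<\frac{2n}{n-2s}$, and let $\lambda=0$. There are $a_1,a_2,C,\omega,c$ and $\ud\in\Xt$ such that Problem \ref{pr:nonlocal} has no solution for $Z=\Zad$, and none for the nonempty set $Z=\{g\in\Zad \ | \ g\text{ satisfies }\cU4\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: a family of admissible pairs.} For $p\in[2,\mu]$ put
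\[
f_p(t):=|t|^{p-2}t+|t|^{q-2}t,\qquad F_p(t):=\frac{|t|^p}{p}+\frac{|t|^q}{q}.
\]
The functional $v\mapsto\int_\Om F_p(v)\,dx$ is $C^1$ on $\Xt$, weakly sequentially continuous by \cP1, and strictly increasing along rays. So it attains its maximum over the closed unit ball at some $u_p$ with $[u_p]=1$. The Lagrange multiplier rule shows that $u_p$ is a state of
\[
g_p:=f_p/\beta_p,\qquad\text{where}\quad \beta_p:=\int_\Om(|u_p|^p+|u_p|^q)\,dx.
\]
For a fixed $v_0\in\Xt$ with $[v_0]=1$, maximality gives
\[
\frac1q\|v_0\|_{L^q}^q\le\int_\Om F_p(u_p)\,dx\le\beta_p\le|\Om|+2\|u_p\|_{L^q}^q.
\]
By \cP1, the numbers $\beta_p$ therefore lie in a compact subset of $(0,\infty)$.

We have $|f_p(t)|\le1+2|t|^{q-1}$ and $|f_p'(t)|\le(q-1)(1+2|t|^{q-2})$. For $|t|\ge1$ we also have
\[
F_p(t)\ge\frac1q,\qquad tf_p(t)-\mu F_p(t)\ge\Big(1-\frac\mu q\Big)|t|^q-\frac\mu2|t|^\mu.
\]
Hence we can choose $a_1,a_2,C,\omega$ and a constant $c>0$, all independent of $p$, so that $g_p$ satisfies \cA1, \cA2 and \cU4. For $p>2$ it also satisfies \cA3.

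\emph{Step 2: the target.} By Lemma \ref{lem:compact}, along some sequence $p\downarrow2$ with $p>2$ we have $\beta_p\to\beta>0$ and $[u_p-u]\to0$, where $u$ is a state of $f_2/\beta$ and $[u]=1$. Set $\ud:=u$. For both choices of $Z$ the infimum is then $0$.

Suppose that it is attained. Then $u$ is also a state of some $g\in\Zad$. By \cK1 we have $C_c^\infty(\Om)\subset\Xt$, so \eqref{eq:weak} gives $g(\cdot,u)=f_2(u)/\beta$ almost everywhere. In particular $|g(\cdot,u)|\ge|u|/\beta$. By \cA3, there is then $\delta>0$ such that $\{0<|u|<\delta\}$ is a null set. Thus $\min\{|u|,\delta\}=\delta\mathbf 1_E$ almost everywhere, where $E:=\{u\ne0\}\subset\Om$ has positive measure. It follows that $[\mathbf 1_E]\le[u]/\delta<\infty$.

\emph{Step 3: the contradiction.} It is well known that this is impossible for $s\ge\frac12$ (compare \cite{BrezisConstant}), and we include a proof. Let
\[
D(z):=\int_{\R^n}|\mathbf 1_E(x+z)-\mathbf 1_E(x)|\,dx,\qquad d:=\operatorname{diam}\Om.
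\]
Given $0<|z|<1$, choose an integer $N$ with $d<N|z|\le d+1$. The triangle inequality gives $2|E|=D(Nz)\le ND(z)$, so $D(z)\ge2|E||z|/(d+1)$. By \cK2,
\[
[\mathbf 1_E]^2=\int_{\R^n}K(z)D(z)\,dz\ge\frac{2\theta|E|}{d+1}\int_{|z|<1}|z|^{1-n-2s}\,dz=\infty.
\]
This contradicts Step 2.
\end{proof}

\end{document}
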